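# A Short Analysis of Pure Exploration with Adaptive Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Zhu, Zhou, Jiang, Gu, Willett and Nowak (2021), which bounds the sample complexity of arm elimination with adaptive embedding by an effective dimension. The proof rules out a single kind of error: underestimating the gap between an active arm and the best arm. This one inequality both protects the best arm and removes the bad ones. It replaces the two-sided confidence bounds over all pairs of arms and the induction on good events. The algorithm is unchanged, while the bound drops a logarithmic factor and the failure probability is halved. We also prove the two facts about experimental design that the original analysis imports, so the argument is self-contained.

## 1 Introduction

In bandit pure exploration, a learner samples arms with unknown mean rewards and must name a nearly best arm after as few samples as possible. When the rewards are linear in known features, elimination guided by experimental design is close to instance optimal [1, 2]. Its cost can grow with the dimension of the features, which is a problem for representations such as kernels.

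Zhu et al. [3] address this by working, in each round, with the smallest embedding whose approximation error is tolerable at the current accuracy. Their main theorem [3, Theorem 1] says that this finds an $\varepsilon$-optimal arm with $\widetilde O(d_{\rm eff}(\varepsilon)\max\{\Delta_{\min},\varepsilon\}^{-2})$ samples, and it gives a finer instance-dependent bound. Their proof controls the least squares estimate on both sides in every pairwise direction, runs an induction on conditional good events, and decomposes the complexity measure over scales.

In this paper, we show that all three devices can be dropped. The algorithm can go wrong by discarding the best arm or by keeping a bad arm. Both mistakes require some arm to look much better than it is *relative to the best arm*, so one tail bound per arm is enough.

### 1.1 Contribution and Outline

- In Section 3, we state a slightly stronger form of [3, Theorem 1] for the same algorithm and compare the two proofs. The complete proof, in Appendix B, uses a sub-Gaussian tail bound, Cauchy–Schwarz and the triangle inequality.
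- The proof repairs the calculation of the error probability in [3], which as printed does not reach the stated confidence (Remark 2).
- In Appendix A, we construct the algorithm's rounding subroutine by a direct potential argument, and we prove the part of the Kiefer–Wolfowitz theorem that is needed. No result about bandits or experimental design is used as a black box.

### 1.2 Related Work

Soare et al. [1] brought experimental design to best arm identification, and Fiez et al. [2] introduced the elimination scheme RAGE on which [3] builds. The Cauchy–Schwarz bound on the bias of least squares that we use is due to Lattimore et al. [4]. Camilleri et al. [5] treat misspecification with a different, robust estimator, and they explain elimination through one deviation inequality imposed on all ordered pairs of active arms. Later analyses close to that of [3] appear in [6] and in the thesis [7].

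Two other ingredients of our proof have precedents. Fiez et al. [2] take a one-sided union bound over differences from the best arm when they analyze an oracle static allocation. As we recall, Jamieson's lecture notes [8] use two-sided events for these differences in well-specified elimination. The direct comparison between the design value of one round and the instance complexity underlies the threshold $64\rho^\star$ in [6], and it also appears in Kim [9, Appendix E.2]. Our contribution is the reduction of the whole theorem, with its changing misspecified embeddings, to a single one-sided event per round.

Rounding a design with $O(d/\zeta^2)$ samples is due to Allen-Zhu et al. [10], who use regret minimization. Lau et al. [11] obtain a sharper constant with interlacing polynomials. Lemma 1 below is therefore a known result, and its greedy rule is essentially that of the conference version of [10]. Its potential is the lower barrier of Batson et al. [12] with the barrier position optimized, which is the dual form of the $\ell_{1/2}$ regularizer of [13]. Tracking this potential directly avoids both regret bounds and real-rootedness.

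## 2 Problem setting

Let $\mathcal X$ be a finite set of at least two arms, with an unknown reward function $h:\mathcal X\to[-1,1]$. Pulling $x$ returns $h(x)+\xi$, where $\mathbb E e^{t\xi}\le e^{t^2/2}$ for all real $t$, conditionally on the past. Fix a best arm $x_\star$, and put $\Delta_x=h(x_\star)-h(x)$ and $\Delta_{\min}=\min_{x\ne x_\star}\Delta_x$. An arm is $\varepsilon$-optimal if $\Delta_x\le\varepsilon$. We take $\delta\in(0,1)$ and $\varepsilon\in(0,2)$, since every arm is $2$-optimal.

**Notations.** Let $\Lambda$ be the set of probability distributions on $\mathcal X$. For a feature map $\psi_d:\mathcal X\to\mathbb R^d$, a design $\lambda\in\Lambda$ and a nonempty set $\mathcal S\subseteq\mathcal X$, write
$$
A_d(\lambda)=\sum_{x}\lambda_x\psi_d(x)\psi_d(x)^\top,\qquad
\tau_d(\mathcal S)=\min_{\lambda\in\Lambda}\max_{x,x'\in\mathcal S}\|\psi_d(x)-\psi_d(x')\|^2_{A_d(\lambda)^{-1}} .
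$$
As in [3], $A^{-1}$ is the pseudo-inverse when $A$ is singular, and $\|v\|^2_{A^{-1}}$ equals $v^\top A^{-1}v$ on the range of $A$ and $\infty$ elsewhere (see Appendix A.1). The notation $\widetilde O$ hides factors polylogarithmic in $|\mathcal X|$, $1/\delta$ and $1/\varepsilon$.

## 3 Arm elimination with adaptive embedding

We keep the assumptions of [3]. For each dimension $d$ under consideration, the learner knows a map $\psi_d$ whose image spans $\mathbb R^d$ and a number $\widetilde\gamma(d)$ such that, for some unknown $\theta_d$,
$$
h(x)=\langle\psi_d(x),\theta_d\rangle+\eta_d(x),\qquad |\eta_d(x)|\le\widetilde\gamma(d)\quad\text{for all }x\in\mathcal X .
$$
Fix $\zeta\in[1/10,1/4]$ and put
$$
\gamma(d)=8\Big(2+\sqrt{(1+\zeta)\tau_d(\mathcal X)}\Big)\widetilde\gamma(d).
$$
This quantity is assumed to take arbitrarily small values.

**Definition 1** ([3]). The effective dimension at accuracy $\varepsilon$ is $d_{\rm eff}(\varepsilon)=\min\{d\ge1:\gamma(d)\le\varepsilon\}$.

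### 3.1 Algorithm and analysis

The algorithm calls a subroutine ROUND. Given a design $\lambda$ and an integer $N\ge r_d(\zeta)$, it returns arms $x_1,\dots,x_N$ such that $A=\sum_i\psi_d(x_i)\psi_d(x_i)^\top$ satisfies
$$
\max_{x,x'\in\mathcal S}\|\psi_d(x)-\psi_d(x')\|^2_{A^{-1}}
\le\frac{1+\zeta}{N}\max_{x,x'\in\mathcal S}\|\psi_d(x)-\psi_d(x')\|^2_{A_d(\lambda)^{-1}}
\tag{1}
$$
for the active set $\mathcal S$. Here $r_d(\zeta)=O(d/\zeta^2)$ is a positive integer. Any such subroutine may be used, and Lemma 1 provides one with $r_d(\zeta)=\lceil12d/\zeta^2\rceil$.

> **Algorithm 1** (Zhu et al. [3]). Set $\widehat{\mathcal S}_1=\mathcal X$ and $n=\lceil\log_2(2/\varepsilon)\rceil$. For $k=1,\dots,n$:
>
> 1. Put $d_k=d_{\rm eff}(2^{2-k})$, $\psi=\psi_{d_k}$ and $\tau_k=\tau_{d_k}(\widehat{\mathcal S}_k)$. Let $\lambda_k$ be a design attaining $\tau_k$.
> 2. Put $L_k=\log(k^2|\widehat{\mathcal S}_k|^2/\delta)$, $\varepsilon_k=\big(2+\sqrt{(1+\zeta)\tau_k}\big)\widetilde\gamma(d_k)$ and
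> $$N_k=\max\Big\{\Big\lceil\frac{2(1+\zeta)\tau_kL_k}{(2^{-k}-\varepsilon_k)^2}\Big\rceil,\ r_{d_k}(\zeta)\Big\}.$$
> 3. Round $\lambda_k$ to arms $x_1,\dots,x_{N_k}$, pull them, and observe $y_1,\dots,y_{N_k}$.
> 4. Put $A_k=\sum_i\psi(x_i)\psi(x_i)^\top$, $\widehat\theta_k=A_k^{-1}\sum_i\psi(x_i)y_i$ and $\omega_k(v)=\varepsilon_k+\|v\|_{A_k^{-1}}\sqrt{2L_k}$.
> 5. Say that $x'$ *eliminates* $x$ if $v=\psi(x')-\psi(x)$ is nonzero and $\langle v,\widehat\theta_k\rangle\ge\omega_k(v)$. Let $\widehat{\mathcal S}_{k+1}$ consist of the arms of $\widehat{\mathcal S}_k$ that no arm of $\widehat{\mathcal S}_k$ eliminates.
>
> Output any arm of $\widehat{\mathcal S}_{n+1}$.

We have made three conventions explicit. The guarantee (1) is applied to the active set, and the eliminating arm is active, as in the proof in [3]. Also, arms with equal embeddings are not compared. This last convention matters only when $\widetilde\gamma(d_k)=0$, where it stops an arm from eliminating itself through the test $0\ge0$. An active arm with the largest estimated reward always survives, so the active set is never empty.

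The complexity of the instance in dimension $d$ is
$$
\rho_d^\star(\varepsilon)=\inf_{\lambda\in\Lambda}\max_{x\ne x_\star}
\frac{\|\psi_d(x_\star)-\psi_d(x)\|^2_{A_d(\lambda)^{-1}}}{\max\{\Delta_x,\varepsilon\}^2}.
\tag{2}
$$

**Theorem 1.** *With probability at least $1-\delta/2$, Algorithm 1 outputs an $\varepsilon$-optimal arm, and its number of samples is at most*
$$
\sum_{k=1}^{n}\Big(640\,\rho^\star_{d_k}(2^{2-k})\log\frac{k^2|\mathcal X|^2}{\delta}+r_{d_k}(\zeta)\Big)
=\widetilde O\Big(\frac{d_{\rm eff}(\varepsilon)}{\max\{\Delta_{\min},\varepsilon\}^{2}}\Big).
\tag{3}
$$
*Moreover, $d_k\le d_{\rm eff}(\varepsilon)$ for every $k\le n$.*

**Remark 1.** The statement in [3] has probability $1-\delta$ and the bound
$$
640\sum_{k=1}^n\Big(k\,\rho^\star_{d_k}(2^{2-k})\log\frac{k^2|\mathcal X|^2}{\delta}+r_{d_k}(\zeta)+1\Big).
$$
This is at least the sum in (3) and at most $1280n$ times that sum. Hence Theorem 1 implies the original theorem in full, including its $\widetilde O$ estimate.

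**Remark 2.** Step 2 of the proof in [3] bounds the success probability below by $\prod_{k\ge1}(1-\delta/k^2)$ and evaluates this product as $\sin(\pi\delta)/(\pi\delta)$. Its value is $\sin(\pi\sqrt\delta)/(\pi\sqrt\delta)$, which is smaller than its first factor $1-\delta$. Theorem 1 shows that the claimed confidence holds nonetheless, with no change of parameters.

### 3.2 Comparison with the original proof

Let $\widehat\Delta_x$ be the estimated gap of an active arm $x$, and let $\omega$ be the threshold for comparing it with $x_\star$. We only show that
$$
\widehat\Delta_x>\Delta_x-\omega .
$$
Since $\Delta_x\ge0$, this gives $\widehat\Delta_x>-\omega$, so $x$ does not eliminate $x_\star$. If $x$ survives, then $\widehat\Delta_x<\omega$, and the same inequality gives $\Delta_x<2\omega$. Overestimated gaps, and errors between two other arms, do no harm: they can only remove arms other than $x_\star$.

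The table lists the differences, for a round with $s$ active arms.

| Task | Proof in [3] | Proof here |
|---|---|---|
| Concentration | Both tails for $s(s-1)/2$ pairs | One tail for $s-1$ arms |
| Misspecification | Enters three separate estimates | One identity, (6) |
| Correctness | Two chains of inequalities inside an induction | One inequality |
| Combining rounds | Conditioning on earlier good events, Euler's sine product | $\sum_k k^{-2}\le2$ |
| Cost of a round | Splitting over scales, exchanging inf and sup, averaging, triangle inequality | Triangle inequality |
| Experimental design | Two cited theorems, perturbation of singular designs | Lemmas 1 and 2, proved here |

## 4 Conclusion

The guarantee for elimination with adaptive embedding follows from a lower confidence bound on each estimated gap. Restricting attention to these events shortens the proof and leaves enough slack to establish the stated confidence.

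We have treated only the main theorem of [3]. The kernel rates there come from separate estimates of $d_{\rm eff}$, and the neural result concerns a different algorithm. We make no claim about either. It would be interesting to find an equally short analysis in the neural setting.

## A Supporting materials

This appendix proves the two known facts that [3] takes from the literature. A reader who accepts them can go directly to Appendix B.

### A.1 Matrix inversion and rounding

For $A\succeq0$, our convention is equivalent to
$$
\|v\|^2_{A^{-1}}=\sup_u\big(2\langle u,v\rangle-u^\top Au\big).
$$
This expression is decreasing in the semidefinite order. It is also lower semicontinuous in $A$, so the minimum defining $\tau_d$ is attained. The triangle inequality holds because $\|\cdot\|_{A^{-1}}$ is a norm on the range of $A$ and is infinite elsewhere. By monotonicity, the next lemma gives (1) for all sets $\mathcal S$ at once.

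**Lemma 1** (cf. [10, 11]). *For every $\lambda\in\Lambda$ and integer $N\ge12d/\zeta^2$, there are arms $x_1,\dots,x_N$, not necessarily distinct, with*
$$
\sum_{i=1}^N\psi_d(x_i)\psi_d(x_i)^\top\succeq\frac{N}{1+\zeta}A_d(\lambda).
$$

*Proof.* Work in the range of $A_d(\lambda)$, whose dimension $m\le d$ we may assume is positive. For $\lambda_x>0$, put $u_x=A_d(\lambda)^{-1/2}\psi_d(x)$, so that $\sum_x\lambda_xu_xu_x^\top=I$. It suffices to find $N$ of these vectors whose outer products sum to at least $\frac N{1+\zeta}I$.

Let $c=4m/\zeta^2$, and for $M\succeq0$ define
$$
\Phi(M)=\max_{\ell<\lambda_{\min}(M)}\Big(\ell-c\operatorname{tr}(M-\ell I)^{-1}\Big).
$$
The maximum exists because the expression tends to $-\infty$ at both ends of the interval. We have $\Phi(M)\le\lambda_{\min}(M)$ and $\Phi(0)=-2\sqrt{cm}=-4m/\zeta$.

Let $B=(M-\ell I)^{-1}$ at the maximizing $\ell$. The derivative in $\ell$ vanishes, so $c\operatorname{tr}B^2=1$, and hence $\operatorname{tr}B\le\sqrt{m\operatorname{tr}B^2}=\zeta/2$. The same $\ell$ is admissible for $M+u_xu_x^\top$, so the Sherman–Morrison formula gives
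$$
\Phi(M+u_xu_x^\top)-\Phi(M)\ge\frac{c\,u_x^\top B^2u_x}{1+u_x^\top Bu_x}.
$$
Under $\lambda$, the numerator has mean $1$ and the denominator has mean at most $1+\zeta/2$. Thus some $x$ increases $\Phi$ by at least $1/(1+\zeta/2)$. After $N$ such steps from $M=0$,
$$
\lambda_{\min}(M)-\frac N{1+\zeta}\ \ge\ \frac{N\zeta}{(2+\zeta)(1+\zeta)}-\frac{4m}\zeta\ \ge\ \frac{N\zeta}3-\frac{4d}\zeta\ \ge\ 0,
$$
where we used $\zeta\le1/4$. ∎

### A.2 A supporting lemma

**Lemma 2** (Kiefer and Wolfowitz [14]). *Some $\lambda\in\Lambda$ satisfies $\|\psi_d(x)\|^2_{A_d(\lambda)^{-1}}\le d$ for every $x\in\mathcal X$.*

*Proof.* We recall the classical argument. Choose $\lambda$ to maximize the determinant of $A=A_d(\lambda)$. The maximum is positive because $\psi_d(\mathcal X)$ spans $\mathbb R^d$. The derivative of $\log\det\big((1-t)A+t\,\psi_d(x)\psi_d(x)^\top\big)$ at $t=0$ equals $\|\psi_d(x)\|^2_{A^{-1}}-d$, and by maximality it is nonpositive. ∎

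## B Omitted proofs for Section 3

### B.1 Proof of Theorem 1

In round $k$, write $\psi=\psi_{d_k}$, $\eta=\eta_{d_k}$ and $v_x=\psi(x_\star)-\psi(x)$. For every difference $v$ of two active embeddings, the parameters of the algorithm give
$$
\varepsilon_k\le2^{-k}/2,\qquad N_k\|v\|^2_{A_k^{-1}}\le(1+\zeta)\tau_k,\qquad\omega_k(v)\le2^{-k}.
\tag{4}
$$
The first inequality holds because $\tau_k\le\tau_{d_k}(\mathcal X)$, so that $8\varepsilon_k\le\gamma(d_k)\le2^{2-k}$. The second is (1). The third follows from the second and the choice of $N_k$.

Say that round $k$ *fails* if $x_\star\in\widehat{\mathcal S}_k$ and some $x\in\widehat{\mathcal S}_k$ with $v_x\ne0$ satisfies
$$
\langle v_x,\widehat\theta_k\rangle\le\Delta_x-\omega_k(v_x).
\tag{5}
$$

**Step 1: The error probability.** Condition on everything before the pulls of round $k$. If $x_\star$ is not active, the round cannot fail. Otherwise, fix an active $x$ with $v_x\neq0$ and put $w_i=v_x^\top A_k^{-1}\psi(x_i)$. By (4), $v_x$ lies in the range of $A_k$, so
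$$
\langle v_x,\widehat\theta_k\rangle=\sum_iw_iy_i,\qquad\sum_iw_i\psi(x_i)=v_x,\qquad\|w\|_2=\|v_x\|_{A_k^{-1}}>0 .
$$
The middle identity cancels the linear part of $h$ and leaves
$$
\langle v_x,\widehat\theta_k\rangle-\Delta_x=\sum_iw_i\xi_i+\Big[\sum_iw_i\eta(x_i)-\eta(x_\star)+\eta(x)\Big].
\tag{6}
$$
By Cauchy–Schwarz and (4), the bracket has absolute value at most $(\sqrt{N_k}\|w\|_2+2)\widetilde\gamma(d_k)\le\varepsilon_k$. Hence (5) forces $\sum_iw_i\xi_i\le-\|w\|_2\sqrt{2L_k}$. This sum is $\|w\|_2$-sub-Gaussian, so the event has probability at most $e^{-L_k}$.

With $s=|\widehat{\mathcal S}_k|$, round $k$ therefore fails with probability at most
$$
(s-1)\frac{\delta}{k^2s^2}\le\frac\delta{4k^2},
$$
whatever happened earlier. Since $\sum_kk^{-2}\le2$, with probability at least $1-\delta/2$ no round fails. We assume this from now on.

**Step 2: Correctness.** If an arm $x$ eliminated $x_\star$ in round $k$, then $\langle v_x,\widehat\theta_k\rangle\le-\omega_k(v_x)$, which implies (5). So $x_\star$ is always active.

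Now let $x\in\widehat{\mathcal S}_{k+1}$. If $v_x=0$, then $\Delta_x\le2\widetilde\gamma(d_k)\le\varepsilon_k$. Otherwise, since round $k$ did not fail and $x_\star$ did not eliminate $x$,
$$
\Delta_x-\omega_k(v_x)<\langle v_x,\widehat\theta_k\rangle<\omega_k(v_x).
$$
In both cases (4) gives $\Delta_x<2^{1-k}$. In particular, the output has gap less than $2^{1-n}\le\varepsilon$.

**Step 3: Sample complexity upper bound.** Every arm in $\widehat{\mathcal S}_k$ has gap at most $2^{2-k}$. This follows from Step 2 when $k\ge2$, and from $|h|\le1$ when $k=1$.

Suppose that a design $\lambda$ has value $R$ in the problem (2) defining $\rho^\star_{d_k}(2^{2-k})$. In the norm $\|\cdot\|_{A_{d_k}(\lambda)^{-1}}$, all active embeddings then lie within $2^{2-k}\sqrt R$ of $\psi(x_\star)$, and so within $2^{3-k}\sqrt R$ of each other. Taking the infimum over $\lambda$ gives $4^k\tau_k\le64\rho^\star_{d_k}(2^{2-k})$. By (4) and $\zeta\le1/4$,
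$$
N_k\le10\cdot4^k\tau_kL_k+r_{d_k}(\zeta)\le640\,\rho^\star_{d_k}(2^{2-k})\log\frac{k^2|\mathcal X|^2}\delta+r_{d_k}(\zeta).
$$
Summing over $k$ gives the explicit bound in (3).

Finally, $2^{2-k}\ge\varepsilon$ for $k\le n$, so $d_k\le d_{\rm eff}(\varepsilon)$. Using the design of Lemma 2 in (2), together with the triangle inequality, we get
$$
\rho^\star_{d_k}(2^{2-k})\le\frac{4\,d_{\rm eff}(\varepsilon)}{\max\{\Delta_{\min},\varepsilon\}^2}.
$$
Since $r_{d_k}(\zeta)=O(d_{\rm eff}(\varepsilon))$, $\max\{\Delta_{\min},\varepsilon\}\le2$ and $n=\lceil\log_2(2/\varepsilon)\rceil$, the $\widetilde O$ estimate in (3) follows. ∎
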